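# Convergence of Slopes without Compactness: an Obstruction in Banach Spaces and a Sharp Threshold in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We prove that in no infinite-dimensional Banach space can the Painlevé-Kuratowski convergence of convex subdifferentials be characterized by a convergence of slopes which is stable under finite minima and under squeezing, as the usual convergences of epigraphs are. In Hilbert spaces, epigraphical convergence of the slopes to a function with infimum zero does force the convergence of the subdifferentials, provided that, uniformly on balls, the squared slopes lose only $o(r)$ along sequences staying within distance $r$ of their weak limit. In infinite dimension the order $o(r)$ is optimal. For uniformly semiconvex squared slopes the condition is also necessary.

*Keywords:* Convex function, slope, Attouch theorem, Mosco convergence, convergence of subdifferentials.

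*2020 Mathematics Subject Classification:* Primary: 49J52; secondary: 49J45, 47H05, 46B20.

## 1. Introduction

Daniilidis, Salas and Tapia-García [10] discovered that in finite dimension the subdifferentials in Attouch's theorem may be replaced by slopes. When the limit is bounded from below, lower semicontinuous (lsc) convex functions epi-converge, up to a normalization, exactly when their slopes do.

Pérez-Aros, Thibault and Zagrodny showed in [17] that epi-convergence of slopes no longer implies graph convergence of subdifferentials in infinite dimension. They restored the implication under a compactness type assumption (CTA), in separable spaces [17] and then in Asplund spaces [16]. In [16] they also treated arbitrary Banach spaces under a stronger assumption (SCTA). The condition (CTA) bears on the subdifferentials themselves: in a Hilbert space it is a compactness requirement on their resolvents.

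Other known results need no compactness but require further information. Muratori and Savaré [14] assume the Γ-convergence of the functions together with an inequality for their slopes. Daniilidis and Drusvyatskiy [9] assume that the slopes converge uniformly on bounded sets and that the sets of minimizers are nonempty and uniformly bounded.

Attouch's theorem itself reached infinite dimension without any compactness. It was enough to replace epi-convergence by Mosco convergence [2] or by slice convergence [3, 8]. This raises the question whether some convergence of slopes plays the same role.

Our first result is a negative answer in **every** infinite-dimensional Banach space. We assume only that the convergence is preserved by taking the minimum of two sequences with the same limit, and by squeezing between two such sequences. This covers the epigraphical, Wijsman, Mosco, slice and bounded Hausdorff convergences and all hit-and-miss convergences of epigraphs, with or without (SCTA). Theorem 3.5 shows that if such a convergence of slopes is necessary for the convergence of subdifferentials, then it is not sufficient.

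Our second result determines how much weak lower semicontinuity is sufficient in a Hilbert space. Suppose that the slopes $s_{f_k}$ epi-converge to some function $\psi$ with $\inf\psi=0$, and that, uniformly for $x$ in bounded sets,
$$\liminf_{k}s_{f_k}(x_k)^2\ge\psi(x)^2-o(r)\quad\text{whenever } x_k\rightharpoonup x \text{ and } \limsup_k\|x_k-x\|\le r .$$
Then $\psi$ is the slope of a convex function $f$, and $\partial f_k$ converges to $\partial f$ (Theorem 4.4). No compactness, smoothness or convergence of the functions $f_k$ is assumed. In infinite dimension $o(r)$ cannot be replaced by $\varepsilon r$ for any $\varepsilon>0$ (Proposition 4.5).

When the squared slopes are uniformly semiconvex on balls, the condition is also necessary. For this class, and for limits bounded from below, we thus obtain a full slope version of Attouch's theorem in Hilbert spaces (Theorem 4.6).

Section 2 collects definitions and known results. Section 3 is devoted to the obstruction in Banach spaces, and Section 4 to the positive results in Hilbert spaces.

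## 2. Convergence of sets and functions

All spaces are real. For a Banach space $E$, we denote by $\Gamma_0(E)$ the lsc proper convex functions on $E$ and by $\mathcal L(E)$ the lsc functions from $E$ into $[0,+\infty]$. The indicator function of a set $C$ is $\iota_C$. The *slope* of $f\in\Gamma_0(E)$ is
$$s_f(x):=\inf\{\|x^*\|_*\mid x^*\in\partial f(x)\},$$
and it belongs to $\mathcal L(E)$.

For sets $S_k$ in a metric space, $\operatorname{Li}S_k$ consists of the points $x$ with $d(x,S_k)\to0$, and $\operatorname{Ls}S_k$ of those with $\liminf_k d(x,S_k)=0$. We write $\partial f_k\xrightarrow{PK}\partial f$ when both limits of the graphs $\operatorname{gph}\partial f_k$, in the norm topology of $E\times E^*$, equal $\operatorname{gph}\partial f$.

Epi-convergence $f_k\xrightarrow{e}f$ means that, for each $x$,
$$\liminf_k f_k(x_k)\ge f(x)\ \text{ for all } x_k\to x,\qquad \limsup_k f_k(x_k)\le f(x)\ \text{ for some } x_k\to x. \tag{1}$$
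Mosco convergence requires the first inequality for all weakly convergent sequences as well. Wijsman (respectively slice) convergence is the convergence of the distances between the epigraphs and each point (respectively each nonempty bounded closed convex set); see [4]. Each of these three convergences implies epi-convergence. All three follow from epi-convergence if $f\in\Gamma_0(E)$ and $f_k\ge f$.

**Proposition 2.1.** *Let $f,g,f_k\in\Gamma_0(E)$.*

(a) *If $\operatorname{gph}\partial f\subset\operatorname{Li}\operatorname{gph}\partial f_k$, then $\partial f_k\xrightarrow{PK}\partial f$.*

(b) *If $\partial f_k\xrightarrow{PK}\partial f$, then $s_{f_k}\xrightarrow{e}s_f$.*

(c) *If $f$ is bounded from below and $s_f=s_g$, then $g=f+c$ for some $c\in\mathbb R$.*

Assertion (a) follows from the maximal monotonicity of $\partial f$ [18]. Assertion (b) is from [17], see [16, Theorem 3.1(a)]. Assertion (c) is the determination theorem of [15, 20], see [16, Theorem 2.9].

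Because of (c), convergence of subdifferentials can always be transported tautologically to slopes. The question of the introduction therefore makes sense only for convergences with some structure.

**Definition 2.2.** A *convergence* $\tau$ on $\mathcal L(E)$ is any relation $\psi_k\xrightarrow{\tau}\psi$ between sequences in $\mathcal L(E)$ and elements of $\mathcal L(E)$. It is *admissible* if, whenever $\psi_k\xrightarrow{\tau}\psi$ and $\psi_k'\xrightarrow{\tau}\psi$, one has:

**(A1)** $\min(\psi_k,\psi_k')\xrightarrow{\tau}\psi$;

**(A2)** $\tilde\psi_k\xrightarrow{\tau}\psi$ for every sequence in $\mathcal L(E)$ with $\psi_k\le\tilde\psi_k\le\psi_k'$.

We also consider the following variant of (A2):

**(A3)** if $\psi_k\xrightarrow{\tau}\psi$, $\psi_k\le\tilde\psi_k$ and $\tilde\psi_k\xrightarrow{e}\psi$, then $\tilde\psi_k\xrightarrow{\tau}\psi$.

In terms of epigraphs, (A1) is stability under unions. The epigraphical, Mosco, Wijsman and slice convergences satisfy (A1)–(A3). So does every convergence defined by requiring the epigraphs to hit open sets and to miss, or stay away from, the sets of a given family. The bounded Hausdorff, pointwise and uniform convergences are admissible, and so is any conjunction of admissible convergences.

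The assumption (SCTA) of [16] says that every bounded sequence on which a subsequence of the slopes is bounded has a convergent subsequence. This property passes to minima and to larger functions, so adding it preserves admissibility.

Let now $H$ be a Hilbert space.

**Definition 2.3.** Let $\psi_k\xrightarrow{e}\psi$ in $\mathcal L(H)$ and let $R,r>0$. The *defect* $\Delta_R(r)$ is the least $\delta\in[0,+\infty]$ such that
$$\psi(x)^2\le\liminf_k\psi_k(x_k)^2+\delta\quad\text{whenever } \|x\|\le R,\ x_k\rightharpoonup x,\ \limsup_k\|x_k-x\|\le r. \tag{2}$$
We say that $\psi_k$ *Mosco converges to first order* to $\psi$, and write $\psi_k\xrightarrow{M_1}\psi$, if $\Delta_R(r)/r\to0$ as $r\downarrow0$ for every $R$.

Both (2) and the first inequality in (1) also apply to subsequences, as one sees by putting $x_k=x$ at the missing indices. Mosco convergence is the case $\Delta_R\equiv0$ for all $R$. The convergence $M_1$ satisfies (A1)–(A3), and in finite dimension it is epi-convergence.

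For $\Phi\in\Gamma_0(H)$, let $\partial^\circ\Phi(x)$ be the element of least norm of $\partial\Phi(x)$, and let $J_\lambda:=(I+\lambda\partial\Phi)^{-1}$. We need the following classical facts from [6, Chapters II and III].

**Proposition 2.4.** [6] *Let $\Phi\in\Gamma_0(H)$.*

(a) *The maps $J_\lambda$ are nonexpansive. As $\lambda\downarrow0$, one has $J_\lambda x\to x$ on $\overline{\operatorname{dom}\Phi}=\overline{\operatorname{Dom}\partial\Phi}$, and $(x-J_\lambda x)/\lambda\to\partial^\circ\Phi(x)$ on $\operatorname{Dom}\partial\Phi$. The map $\partial^\circ\Phi$ determines $\partial\Phi$.*

(b) *For $x\in\operatorname{dom}\Phi$ and $u\in L^2(0,S;H)$ there is a unique $y\in W^{1,2}(0,S;H)$ with $y(0)=x$ and*
$$u-\dot y\in\partial\Phi(y)\quad\text{a.e.} \tag{3}$$
*Two solutions with the same initial point satisfy $\|y(t)-\tilde y(t)\|\le\int_0^t\|u-\tilde u\|$.*

(c) *If $y\in W^{1,2}(0,S;H)$, $\xi\in L^2(0,S;H)$ and $\xi\in\partial\Phi(y)$ a.e., then $\Phi\circ y$ is absolutely continuous with derivative $\langle\xi,\dot y\rangle$.*

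(d) *For $u=0$ the solution, called the gradient curve $\gamma_x$, is defined for every $x\in\overline{\operatorname{dom}\Phi}$. It is continuous on $[0,\infty)$, locally Lipschitz on $(0,\infty)$ and nonexpansive in $x$. Its right derivative is $-\partial^\circ\Phi(\gamma_x(t))$ for $t>0$, and also for $t=0$ if $x\in\operatorname{Dom}\partial\Phi$. Both $\Phi\circ\gamma_x$ and $s_\Phi\circ\gamma_x$ are nonincreasing.*

## 3. Convergence of slopes in general Banach spaces

We first work in the plane with coordinates $(t,z)$. The variable $z$ will later be replaced by a weak\* null sequence of functionals. The idea is that oscillations at all dyadic scales can lower the slope by a multiple of $|z|$ without changing the gradient on the axis $z=0$. Finitely many oscillations with different phases do so at every point.

Put $m(z):=\min(|z|,1)$. By $C^{1,1}$ we mean differentiable with a globally Lipschitz derivative.

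**Lemma 3.1.** *There are $c>0$ and $C^{1,1}$ functions $h_1,\dots,h_8$ on $\mathbb R^2$ such that:*

(a) *each function $t^2/4+h_j(t,z)$ is convex;*

(b) *$h_j(t,0)=0$, $\nabla h_j(t,0)=0$ and $|\partial_th_j|\le1$;*

(c) *$\min_j\big(\partial_th_j(t,z)+|\partial_zh_j(t,z)|\big)\le-c\,m(z)$ for all $(t,z)$.*

**Proof.** Take an even smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ for $1\le|z|\le2$ and supported in $\{3/4<|z|<3\}$. Put $\chi_n(z):=\chi(2^nz)$ for $n\ge1$. Let $\chi_0$ equal $\chi$ on $[-1,1]$ and $1$ elsewhere. For $i\in\{0,1\}$ and $l\in\{0,1,2,3\}$ define
$$w_{i,l}(t,z):=\sum_{n\ge0,\ n\equiv i\ (\mathrm{mod}\,2)}4^{-n}\chi_n(z)\sin(2^nt+l\pi/2).$$
The terms of each sum have disjoint supports. The derivatives of order $p\le2$ of the $n$-th term are $O(2^{(p-2)n})$, and $2^{-n}\le\frac43m(z)$ on its support. Hence there is $K\ge1$ such that, for $z\neq0$,
$$|w_{i,l}|\le Km(z)^2,\qquad|\nabla w_{i,l}|\le Km(z),\qquad\|\nabla^2w_{i,l}\|\le K .$$
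So $w_{i,l}$ is $C^{1,1}$ and vanishes, together with its gradient, on the axis $z=0$. It does not depend on $z$ for $|z|\ge2$.

Define $\kappa$ by $\kappa(0)=0$ and $\kappa'(z)=\max(-2,\min(z,2))$, and set
$$u_{i,l}(t,z):=\tfrac12\kappa(z)+\tfrac1{2K}w_{i,l}(t,z).$$
The Hessian of $t^2/4+u_{i,l}$ is $\frac12I+\frac1{2K}\nabla^2w_{i,l}$ for $0<|z|<2$, and it is $\operatorname{diag}\big(\frac12+\frac1{2K}\partial_t^2w_{i,l},\,0\big)$ for $|z|>2$. Both are positive semidefinite and the function is $C^1$, so it is convex. Moreover $|\partial_tu_{i,l}|\le1$ and $|\partial_zu_{i,l}|\le2m(z)$.

Given $(t,z)$ with $z\ne0$, there is $n\ge0$ with $\chi_n(z)=1$ and $2^{-n}\ge m(z)/2$. Take $i\equiv n\pmod 2$, and take $l$ with $\cos(2^nt+l\pi/2)\le-1/2$. Then $\partial_tu_{i,l}(t,z)\le-m(z)/(8K)$.

Let $h_1,\dots,h_8$ be the functions $u_{i,l}(t,\varepsilon z)$, where $\varepsilon:=1/(32K)$. They satisfy (a) and (b), and the minimum in (c) is at most
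$$-\frac{m(\varepsilon z)}{8K}+2\varepsilon\,m(\varepsilon z)=-\frac{m(\varepsilon z)}{16K}\le-\frac{\varepsilon}{16K}\,m(z).\qquad\square$$

Fix a smooth $\beta:\mathbb R\to[0,1]$ supported in $(2,4)$ with $\beta(3)=1$, and put $\theta(s):=\sqrt{1+s^2}-1$. Let $\delta>0$, and let $N$ be a norm on $\mathbb R^2$ with
$$|a|\le N(a,b)\le|a|+|b|. \tag{4}$$
Define
$$G(t,z):=\frac{t^2}2+\delta\,\theta\big(z+\beta(t)\big),\qquad \phi(t):=\int_0^t\operatorname{sgn}(s)\,N\big(\nabla G(s,0)\big)\,ds .$$
With $h_9:=0$, put $F_j(t,z):=\phi(t)+h_j(t,z)$ for $j=1,\dots,9$. Note that
$$N(\nabla G(t,0))=|\phi'(t)|\qquad\text{and}\qquad\nabla G(3,0)=(3,\delta/\sqrt2). \tag{5}$$

**Lemma 3.2.** *There are $\delta_0,C>0$, independent of $N$, such that for $0<\delta\le\delta_0$:*

(a) *$\phi$, $G$ and the $F_j$ are convex and $C^{1,1}$, and $F_j(t,z)\ge\phi(t)\ge0$;*

(b) *$N(\nabla G(t,z))\ge|\phi'(t)|$ for $t\notin[2,4]$, while for $t\in[2,4]$*
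$$\phi'(t)\in[2,4]\qquad\text{and}\qquad N(\nabla G(t,z))\ge\phi'(t)-C\delta\,m(z)\ge0;$$

(c) *$\min_{1\le j\le9}N(\nabla F_j)\le N(\nabla G)$ on $\mathbb R^2$.*

**Proof.** We have $\nabla G=(t,0)+\delta P$, where $P(t,z):=\theta'(z+\beta(t))\,(\beta'(t),1)$. Choose $C$ so that, for the $\ell_1$ norm on its values, $P$ is bounded by $C/2$ and is $C$-Lipschitz in each variable. Choose $\delta_0$ with $C\delta_0\le\min(c,1/3)$ and $\delta_0\|\beta''\|_\infty\le1$.

(a) The function $G$ is convex because
$$\nabla^2G=\operatorname{diag}(1+\delta\theta'\beta'',0)+\delta\theta''\,(\beta',1)\otimes(\beta',1).$$
The function $\phi'$ is Lipschitz and equals $t$ outside $(2,4)$. Let $2\le t<t'\le4$. The convex function $\nu(s):=N((s,0)+\delta P(t,0))$ differs from $|s|$ by at most $C\delta/2$. Its difference quotient on $[t,t']$ is therefore at least $(\nu(2)-\nu(0))/2\ge1-C\delta/2$. Thus
$$\phi'(t')-\phi'(t)\ge\nu(t')-\nu(t)-C\delta(t'-t)\ge(t'-t)/2 .$$
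So $\phi-t^2/4$ is convex, and each $F_j$ is convex by Lemma 3.1(a). Since $\partial_zF_j(t,0)=0$, we get $F_j(t,z)\ge F_j(t,0)=\phi(t)\ge0$.

(b) For $t\notin[2,4]$ we have $\nabla G(t,z)=(t,\delta\theta'(z))$, and (4) applies. For $t\in[2,4]$, use the monotonicity of $\phi'$, the first equality in (5), and the bound $\|P(t,z)-P(t,0)\|_1\le Cm(z)$.

(c) For $t\notin[2,4]$ take $j=9$. For $t\in[2,4]$ we have $\phi'+\partial_th_j\ge0$. By (4) and Lemma 3.1(c), some $j\le8$ satisfies
$$N(\nabla F_j)\le\phi'+\partial_th_j+|\partial_zh_j|\le\phi'-c\,m(z).$$
The conclusion follows from (b), since $C\delta\le c$. $\square$

The next lemma allows us to place this picture in any infinite-dimensional space.

**Lemma 3.3.** *Let $E$ be an infinite-dimensional Banach space and let $\eta>0$. There are a unit vector $e^*\in E^*$ and a weak\* null sequence of unit vectors $z_k^*\in E^*$ with $\lim_k\|e^*+\eta z_k^*\|_*>1$.*

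**Proof.** By the Josefson-Nissenzweig theorem [12, Chapter XII], there is a weak\* null sequence of unit vectors $z_k^*$. Put $q(x^*):=\limsup_k\|x^*+\eta z_k^*\|_*$. It suffices to find a unit vector at which $q>1$ and to pass to a subsequence. Suppose there is none. Since $q$ is convex and $1$-Lipschitz, $q(x^*)\le\max(1,\|x^*\|_*)$ for all $x^*$.

Consequently, if $\|x^*\|_*<2$ and $M\subset\mathbb N$ is infinite, there is an infinite $M'\subset M$ with
$$\sup\Big\{\big\|x^*+\eta\sum_{k\in F}z_k^*\big\|_*\ \Big|\ F\subset M'\text{ finite}\Big\}<2. \tag{6}$$
Indeed, fix $\rho$ with $\max(1,\|x^*\|_*)<\rho<2$. The bound on $q$ lets us select the elements of $M'$ one at a time, keeping the finitely many sums already formed in the open ball of radius $\rho$.

For $x^*=0$ this gives an infinite set $M_0$ with $\sum_{k\in M_0}|\langle z_k^*,x\rangle|\le4\|x\|/\eta$ for all $x$. So the weak\* sum $U\xi:=\sum_{k\in M_0}\xi_kz_k^*$ defines a bounded operator $U:\ell_\infty(M_0)\to E^*$. By a theorem of Rosenthal [19, Section 1], a bounded operator on $\ell_\infty$ whose values at the unit vectors are bounded away from zero is bounded below on $\ell_\infty(M)$ for some infinite $M$. After shrinking $M_0$, we may thus assume that $U$ is bounded below.

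Repeated use of (6) and of the weak\* lower semicontinuity of the norm gives infinite sets $M_0\supset M_1\supset M_2\supset\cdots$ with
$$\|\eta\,U(\mathbf 1_{M_1}+\dots+\mathbf 1_{M_n})\|_*<2\quad\text{for all } n.$$
The argument of $U$ has norm $n$, a contradiction. $\square$

**Theorem 3.4.** *Let $E$ be an infinite-dimensional Banach space. There are nonnegative functions $f,g,g_k,f_k^0,\dots,f_k^9\in\Gamma_0(E)$, all vanishing at $0$, such that:*

(a) *for each $j$, one has $f_k^j\ge f$, $f_k^j\xrightarrow{e}f$ and $\partial f_k^j\xrightarrow{PK}\partial f$;*

(b) *$s_{g_k}\xrightarrow{e}s_f$, but $g_k\xrightarrow{e}g\ne f$, and $\partial g_k$ does not PK converge to the subdifferential of any function in $\Gamma_0(E)$;*

(c) *$\min_{1\le j\le9}s_{f_k^j}\le s_{g_k}\le s_{f_k^0}$ on $E$ for every $k$.*

*All these functions except the $f_k^0$ are $C^{1,1}$, with a common Lipschitz constant for their derivatives.*

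**Proof.** Take $\delta:=\delta_0$ and $\eta:=\delta/(3\sqrt2)$, and let $e^*,z_k^*$ be given by Lemma 3.3. After passing to a subsequence, the seminorms $N_k(a,b):=\|ae^*+bz_k^*\|_*$ converge uniformly on bounded sets to a seminorm $N$. It satisfies (4), the left inequality coming from weak\* lower semicontinuity. Also $N(0,1)=1$, so $N$ is a norm, and $N(1,\eta)>1$. Discarding finitely many indices, we find $c_k\ge1$ with $c_k\to1$ and
$$c_k^{-1}N\le N_k\le c_kN .$$

Put $T_kx:=(\langle e^*,x\rangle,\langle z_k^*,x\rangle)$ and $Tx:=(\langle e^*,x\rangle,0)$. Then $T_kx_k\to Tx$ whenever $x_k\to x$. With the functions of Lemma 3.2, define
$$f:=\phi\circ e^*,\qquad g:=G\circ T,\qquad g_k:=c_k^2\,G\circ T_k,$$
$$f_k^0:=c_k^4f+\iota_{\ker z_k^*},\qquad f_k^j:=F_j\circ T_k\quad(1\le j\le9).$$
The assertions on signs, values at $0$ and smoothness are clear.

(a) Lemma 3.2(a) gives $f_k^j\ge f$. For $j\ge1$ we have $f_k^j(x)\to f(x)$. Also $Df_k^j(x)\to Df(x)$ in norm, because $\nabla F_j(t,0)=(\phi'(t),0)$.

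For $j=0$, choose $u_k$ with $\|u_k\|\le2$ and $\langle z_k^*,u_k\rangle=1$. The points $x_k:=x-\langle z_k^*,x\rangle u_k$ lie in $\ker z_k^*$ and tend to $x$. We have $f_k^0(x_k)\to f(x)$, and $c_k^4Df(x_k)\in\partial f_k^0(x_k)$ tends to $Df(x)$. In both cases Proposition 2.1(a) completes the proof of (a).

(b) If $x_k\to x$, then $g_k(x_k)\to g(x)$ and
$$s_{g_k}(x_k)=c_k^2N_k(\nabla G(T_kx_k))\to N(\nabla G(Tx))=s_f(x).$$
Take $\bar x$ with $\langle e^*,\bar x\rangle=3$. By (5), $Dg(\bar x)=3e^*$ and $Df(\bar x)=3N(1,\eta)e^*$, so $g\ne f$. For any $x_k\to\bar x$,
$$Dg_k(x_k)=3e^*+(\delta/\sqrt2)z_k^*+o(1),$$
which does not converge in norm. If $\partial g_k\xrightarrow{PK}\partial h$ with $h\in\Gamma_0(E)$, then $\partial h(\bar x)=\emptyset$. But Proposition 2.1(b) gives $s_h(\bar x)=s_f(\bar x)<\infty$, a contradiction.

(c) Evaluate all gradients at $T_kx$. By Lemma 3.2(c),
$$\min_{j\ge1}s_{f_k^j}(x)\le c_k\min_{j\ge1}N(\nabla F_j)\le c_kN(\nabla G)\le c_k^2N_k(\nabla G)=s_{g_k}(x).$$
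Outside $\ker z_k^*$ the slope of $f_k^0$ is $+\infty$. For $x\in\ker z_k^*$ and $t:=\langle e^*,x\rangle$, we have $\partial f_k^0(x)=c_k^4\phi'(t)e^*+\mathbb Rz_k^*$. Hence (4) and (5) give
$$s_{f_k^0}(x)\ge c_k^3|\phi'(t)|=c_k^3N(\nabla G(t,0))\ge s_{g_k}(x).\qquad\square$$

Let $\mathcal N(E)$ be the class of $f\in\Gamma_0(E)$ with $f(0)=\min f=0$. Within this class no question of normalization or boundedness from below arises.

**Theorem 3.5.** *Let $E$ be an infinite-dimensional Banach space. Let $f_k\to f$ stand for $\partial f_k\xrightarrow{PK}\partial f$, or for any one of the epigraphical, Wijsman, Mosco and slice convergences. Then there is no admissible convergence $\tau$ such that*
$$f_k\to f\iff s_{f_k}\xrightarrow{\tau}s_f \tag{7}$$
*for all $f_k,f\in\mathcal N(E)$. Nor is there a convergence satisfying* (A1) *and* (A3) *for which* (7) *holds among the members of $\mathcal N(E)$ having a $1$-Lipschitz derivative.*

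**Proof.** In each of the listed senses, the sequences $f_k^j$ of Theorem 3.4 converge to $f$ and the sequence $g_k$ does not. If the implication $\Rightarrow$ in (7) holds, then $s_{f_k^j}\xrightarrow{\tau}s_f$ for all $j$. By (A1), $\min_{j\ge1}s_{f_k^j}\xrightarrow{\tau}s_f$. By (A2) and Theorem 3.4(c), $s_{g_k}\xrightarrow{\tau}s_f$. So the implication $\Leftarrow$ fails.

For the last assertion, multiply all the functions by the same small positive constant. Then use (A3) and Theorem 3.4(b) in place of (A2), so that $f_k^0$ is not needed. $\square$

In finite dimension, (7) holds for the convergence of subdifferentials with $\tau$ the epi-convergence [10], [16, Theorem 4.11]. The existence of an admissible $\tau$ satisfying this equivalence therefore characterizes finite-dimensional spaces.

## 4. Convergence of subdifferentials and slopes in Hilbert spaces

Let $H$ be a Hilbert space, not necessarily separable. Let $f_k\in\Gamma_0(H)$, and suppose that $s_{f_k}\xrightarrow{e}\psi$ with $\psi\not\equiv+\infty$. We denote by $\Delta_R$ the defect of this convergence.

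To keep track of the directions which escape weakly to zero, we use an ultrapower (see [13]). Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\mathcal H$ be the Hilbert space of classes $[x_k]$ of bounded sequences in $H$, with inner product $\lim_{\mathcal U}\langle x_k,y_k\rangle$. We identify $H$ with the classes of constant sequences. The orthogonal projection $\pi:\mathcal H\to H$ sends $[x_k]$ to the weak limit of $x_k$ along $\mathcal U$.

**Lemma 4.1.** *There is $\Phi\in\Gamma_0(\mathcal H)$ such that $\operatorname{gph}\partial\Phi$ consists of the pairs $([x_k],[p_k])$ given by bounded sequences $(x_k,p_k)\in\operatorname{gph}\partial f_k$. Moreover:*

(a) *$s_\Phi(y)=\min\{\lim_{\mathcal U}s_{f_k}(x_k)\mid[x_k]=y\}$ for all $y\in\mathcal H$;*

(b) *$s_\Phi=\psi$ on $H$;*

(c) *$\psi(\pi y)^2\le s_\Phi(y)^2+\Delta_R(r)$ whenever $\|\pi y\|\le R$ and $\|y-\pi y\|\le r$.*

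**Proof.** The pairs described form a cyclically monotone set. Since $\psi\not\equiv+\infty$, there is a bounded sequence $(a_k,b_k)\in\operatorname{gph}\partial f_k$. The resolvent $(I+\partial f_k)^{-1}$ is nonexpansive and sends $a_k+b_k$ to $a_k$. Hence $(I+\partial f_k)^{-1}w_k$ is bounded whenever $w_k$ is. Every element of $\mathcal H$ is therefore the sum of the components of one of our pairs. The set is thus maximal monotone, and it is the graph of a subdifferential by Rockafellar's theorem [18].

(a) If $s_\Phi(y)<\infty$, a representation of $(y,\partial^\circ\Phi(y))$ gives $[x_k]=y$ with $\lim_{\mathcal U}s_{f_k}(x_k)\le s_\Phi(y)$. Conversely, suppose $[x_k]=y$ and $\ell:=\lim_{\mathcal U}s_{f_k}(x_k)<\infty$. Take the pairs $(x_k,\partial^\circ f_k(x_k))$ where $s_{f_k}(x_k)\le\ell+1$, and $(a_k,b_k)$ elsewhere. They give an element of $\partial\Phi(y)$ of norm $\ell$.

(b) and (c). The second inequality in (1), together with (a), gives $s_\Phi\le\psi$ on $H$. Now let $y\in\mathcal H$, and let $[x_k]=y$ attain the minimum in (a). The weak topology is metrizable on bounded subsets of the closed span of the $x_k$. So there is a subsequence along which
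$$x_k\rightharpoonup\pi y,\qquad\|x_k-\pi y\|\to\|y-\pi y\|,\qquad s_{f_k}(x_k)\to s_\Phi(y).$$
Then (2) yields (c), and for $y\in H$ the first inequality in (1) yields $\psi(y)\le s_\Phi(y)$. $\square$

For $y\in W^{1,2}(0,S;\mathcal H)$ consider the action
$$A_S(y):=\int_0^S\big(\|\dot y\|^2+s_\Phi(y)^2\big)\,dt .$$
Its stability under Mosco convergence of the underlying convex functions was studied in [1]. If $y$ solves (3) with $u\in L^2$, then expanding $\|\dot y+(u-\dot y)\|^2$ and using Proposition 2.4(c) gives the usual energy inequality
$$A_S(y)\le\int_0^S\|u\|^2\,dt+2\Phi(y(0))-2\Phi(y(S)). \tag{8}$$
Every curve of finite action solves (3) with $u=\dot y+\partial^\circ\Phi(y)$, and for this $u$ equality holds in (8). Here $\partial^\circ\Phi(y(\cdot))$ is strongly measurable, being an a.e. limit of continuous functions by Proposition 2.4(a).

Lemma 4.1 also gives
$$A_S(\pi y)\le A_S(y)+S\Delta_R(r)\quad\text{if } \|\pi y(t)\|\le R \text{ and } \|y(t)-\pi y(t)\|\le r \text{ for all } t. \tag{9}$$

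In the next two statements we assume that
$$\inf_H\psi=0\qquad\text{and}\qquad\liminf_{r\downarrow0}\frac{\Delta_R(r)}r=0\quad\text{for every } R>0. \tag{10}$$
Fix $x\in\operatorname{dom}\psi$ and put
$$W(S):=\inf\{A_S(w)\mid w\in W^{1,2}(0,S;H),\ w(0)=x\}\le S\psi(x)^2 .$$
Only curves in $H$ compete here. By Lemma 4.1(b), this problem depends on $\psi$ but not on $\mathcal U$.

**Lemma 4.2.** *Under* (10), *$W(S)/S\to0$ as $S\to\infty$.*

**Proof.** Take $x'\in\operatorname{dom}\psi$, $p\in\partial\Phi(x)$ and $p'\in\partial\Phi(x')$. For $t\in[0,1]$ put
$$x_t:=(1-t)x+tx',\qquad p_t:=(1-t)p+tp',\qquad y_\lambda(t):=J_\lambda(x_t+\lambda p_t).$$
The curve $y_\lambda$ is Lipschitz and joins $x$ to $x'$. It has finite action, because $(x_t+\lambda p_t-y_\lambda(t))/\lambda\in\partial\Phi(y_\lambda(t))$.

The segment $[x,x']$ is a compact subset of $\operatorname{dom}\Phi$. By Proposition 2.4(a), $y_\lambda(t)\to x_t$ uniformly as $\lambda\downarrow0$. So (9) and (10) give $A_1(\pi y_\lambda)<\infty$ for small $\lambda$. Following $\pi y_\lambda$ and then resting at $x'$, we obtain $\limsup_{S\to\infty}W(S)/S\le\psi(x')^2$. It remains to use $\inf\psi=0$. $\square$

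For smooth convex $\Phi$, the norm of $\dot w+\nabla\Phi(w)$ is nondecreasing along the critical curves $w$ of the action. This mechanism goes back to [5] and is exploited for $C^{1,1}_{\rm loc}$ functions in [11]. Here there is no smoothness, and no minimizing curve is at hand. We work instead with a minimizing sequence and perturb the forcing term in (3).

**Proposition 4.3.** *Under* (10), *the gradient curve $\gamma_x$ of $\Phi$ starting at $x\in\operatorname{dom}\psi$ lies in $H$ and does not depend on $\mathcal U$.*

**Proof.** Fix $0<T\le S$ and put $\mu:=\sqrt{W(S)/S}$. Choose, independently of $\mathcal U$, a minimizing sequence $w_n$ for $W(S)$. The lsc function $\psi\circ w_n$ attains its minimum, and stopping $w_n$ at such a time does not increase the action. So we may assume that $\psi\circ w_n$ is minimal at $S$. Then $S\psi(w_n(S))^2\le A_S(w_n)$, whence
$$\limsup_n\psi(w_n(S))\le\mu. \tag{11}$$
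The actions are bounded, so there is $R$ with $\|w_n(t)\|\le R-1$ for all $n$ and $t$. Put
$$v_n:=\dot w_n+\partial^\circ\Phi(w_n),\qquad L_n:=\int_0^T\|v_n\|\,dt,\qquad L:=\limsup_nL_n<\infty .$$

**Claim.** $L\le T\mu$.

We may assume $L>0$ and, passing to a subsequence, $L_n\to L$. Fix $0<r<\min(1,L)$. For large $n$ we have $\varepsilon_n:=r/L_n<1$. Let $y_n$ be the solution of (3) in $\mathcal H$ with $y_n(0)=x$ and forcing term
$$u_n:=(1-\varepsilon_n\mathbf 1_{[0,T]})\,v_n .$$
By Proposition 2.4(b), $\|y_n(t)-w_n(t)\|\le r$ on $[0,S]$. Since $w_n$ lies in $H$, estimate (9) applies to $y_n$ and gives
$$W(S)\le A_S(\pi y_n)\le A_S(y_n)+S\Delta_R(r). \tag{12}$$
By the Cauchy-Schwarz inequality,
$$\int_0^S\|v_n\|^2-\int_0^S\|u_n\|^2=(2\varepsilon_n-\varepsilon_n^2)\int_0^T\|v_n\|^2\ge\frac{2rL_n-r^2}T .$$
The subgradient inequality at $w_n(S)$ gives $\Phi(w_n(S))-\Phi(y_n(S))\le r\,\psi(w_n(S))$. Now apply (8) to $y_n$, and with equality to $w_n$. We obtain
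$$A_S(y_n)\le A_S(w_n)-\frac{2rL_n-r^2}T+2r\,\psi(w_n(S)).$$
Insert this in (12), let $n\to\infty$ and use (11). After division by $2r/T$ we get
$$L\le T\mu+\frac r2+\frac{ST}2\cdot\frac{\Delta_R(r)}r .$$
The claim follows from (10).

The curve $\gamma_x$ solves (3) with $u=0$. So Proposition 2.4(b) and the claim give
$$\limsup_n\|w_n(T)-\gamma_x(T)\|\le T\mu .$$
Hence $d(\gamma_x(T),H)\le T\mu$, and the points $\gamma_x(T)$ obtained from two ultrafilters are at distance at most $2T\mu$. Let $S\to\infty$ with $T$ fixed. Then $\mu\to0$ by Lemma 4.2, which ends the proof. $\square$

We can now prove the principal result of this section. The limit $\psi$ is not assumed to be a slope.

**Theorem 4.4.** *Let $H$ be a Hilbert space and $f_k\in\Gamma_0(H)$. Assume that $s_{f_k}\xrightarrow{e}\psi$ and that* (10) *holds, as it does when $s_{f_k}\xrightarrow{M_1}\psi$ and $\inf\psi=0$. Then there is $f\in\Gamma_0(H)$ with*
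$$s_f=\psi\qquad\text{and}\qquad\partial f_k\xrightarrow{PK}\partial f .$$

**Proof.** Put $C:=\overline{\operatorname{dom}\psi}\subset H$ and $\mathcal C:=\overline{\operatorname{dom}\Phi}\subset\mathcal H$. By Lemma 4.1(b), $C\subset\mathcal C$.

*Step 1: $\pi(\mathcal C)\subset C$.* Suppose first that $y\in\mathcal C$ satisfies $\|\pi y\|<R$ and $\|y-\pi y\|<r$, where $\Delta_R(r)<\infty$. Approximating $y$ by points of $\operatorname{Dom}\partial\Phi$ and using Lemma 4.1(c), we get $\pi y\in C$. In particular $C=\mathcal C\cap H$, so $C$ is convex.

Now let $y\in\mathcal C$ be arbitrary, and let $a$ be the point of $C$ nearest to $\pi y$. For small $t>0$ the preceding observation applies to $a+t(y-a)$. It gives $a+t(\pi y-a)\in C$. By the choice of $a$, this forces $\pi y=a$.

*Step 2: $\Phi(\pi y)\le\Phi(y)$ for all $y\in\mathcal H$.* This is an invariance argument of the kind found in [6, Chapter IV]. Let $y\in\operatorname{dom}\Phi$ and $x:=\pi y\in C$. The gradient curve $\gamma_x$ lies in $H$, by Proposition 4.3 and nonexpansiveness. Hence $\|\gamma_x(t)-y\|\ge\|x-y\|$. On the other hand, for a.e. $s\in(0,t)$,
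$$\frac12\frac d{ds}\|\gamma_x(s)-y\|^2\le\Phi(y)-\Phi(\gamma_x(s))\le\Phi(y)-\Phi(\gamma_x(t)).$$
Integration gives $\Phi(\gamma_x(t))\le\Phi(y)$. Let $t\downarrow0$ and use lower semicontinuity.

*Step 3: conclusion.* Let $f:=\Phi_{|H}\in\Gamma_0(H)$. If $p\in\partial f(x)$, Step 2 gives
$$\Phi(y)\ge f(\pi y)\ge f(x)+\langle p,y-x\rangle\quad\text{for all } y\in\mathcal H .$$
Thus $\partial f(x)\subset\partial\Phi(x)$. Also $\pi(\partial\Phi(x))\subset\partial f(x)$ for $x\in H$. It follows that $s_f=s_\Phi=\psi$ on $H$, and that $\partial^\circ f=\partial^\circ\Phi$ on $\operatorname{dom}\psi$.

By Propositions 4.3 and 2.4(d), this last map does not depend on $\mathcal U$. By Proposition 2.4(a), neither does $\partial f$. For $(x,p)\in\operatorname{gph}\partial f$, the inclusion $p\in\partial\Phi(x)$ shows that
$$\lim_{\mathcal U}d\big((x,p),\operatorname{gph}\partial f_k\big)=0 .$$
This holds for every free ultrafilter, so $(x,p)\in\operatorname{Li}\operatorname{gph}\partial f_k$. Proposition 2.1(a) finishes the proof. $\square$

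Under (SCTA) the defect vanishes identically. For the Hilbert norm, Theorem 4.4 therefore yields the PK convergence of the subdifferentials in the situation of [16, Theorem 4.11], and without the summability condition in assertion (b') there. The hypothesis $\inf\psi=0$ cannot be dropped, as $f_k=\langle e_k,\cdot\rangle$ shows for an orthonormal sequence $(e_k)$. The hypothesis on the defect is optimal in the following exact sense.

**Proposition 4.5.** *Let $H$ be an infinite-dimensional Hilbert space and let $\omega:(0,\infty)\to[0,+\infty]$ be nondecreasing. The following are equivalent:*

(a) *the conclusion of Theorem 4.4 holds whenever $s_{f_k}\xrightarrow{e}\psi$, $\inf\psi=0$ and $\Delta_R\le\omega$ for all $R$;*

(b) *$\liminf_{r\downarrow0}\omega(r)/r=0$.*

**Proof.** Theorem 4.4 gives (b)$\Rightarrow$(a). If (b) fails, then $\omega\ge\varepsilon m$ for some $\varepsilon>0$. Construct $f$ and $g_k$ as in Theorem 3.4, with $e^*,z_1^*,z_2^*,\dots$ orthonormal, $N$ Euclidean, $c_k=1$ and any $\delta\in(0,\delta_0]$. Assertion (b) of that theorem holds with the same proof.

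By Lemma 3.2(b),
$$|\nabla G(t,z)|^2\ge\phi'(t)^2-8C\delta\,m(z).$$
For sequences as in (2) we have $\langle e^*,x_k\rangle\to\langle e^*,x\rangle$ and $\limsup_k|\langle z_k^*,x_k\rangle|\le r$. So the defect of $s_{g_k}\xrightarrow{e}s_f$ is at most $8C\delta\,m(r)$. For small $\delta$ this is at most $\omega(r)$, and (a) fails. $\square$

We finally turn to necessity. We say that the $f_k$ have *uniformly semiconvex squared slopes* if, for each $\rho>0$, there is a continuous nondecreasing $\sigma_\rho:[0,\infty)\to[0,\infty)$ with $\sigma_\rho(r)=o(r)$ as $r\downarrow0$ and
$$s_{f_k}^2\big((1-t)x+ty\big)\le(1-t)s_{f_k}^2(x)+t\,s_{f_k}^2(y)+t(1-t)\,\sigma_\rho(\|x-y\|) \tag{13}$$
for all $k$, all $t\in(0,1)$ and all $x,y$ of norm at most $\rho$.

This holds with $\sigma_\rho=0$ for indicators of closed convex sets and for quadratic forms of nonnegative self-adjoint operators, bounded or not. It also holds for $C^2$ convex functions whose gradients and Hessians are uniformly bounded and uniformly equicontinuous on each ball. Indeed, the maps $\nabla s_{f_k}^2=2\nabla^2f_k\nabla f_k$ then have a common modulus of continuity on each ball.

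**Theorem 4.6.** *Let $H$ be a Hilbert space. Let $f_k\in\Gamma_0(H)$ have uniformly semiconvex squared slopes, and let $f\in\Gamma_0(H)$ be bounded from below. The following are equivalent:*

(a) *$\partial f_k\xrightarrow{PK}\partial f$;*

(b) *$f_k-\alpha_k$ Mosco converges to $f$ for some constants $\alpha_k$;*

(c) *$s_{f_k}\xrightarrow{M_1}s_f$.*

*In that case $\Delta_R(r)\le\sigma_\rho(r)$ whenever $R+r<\rho$.*

**Proof.** The equivalence (a)$\Leftrightarrow$(b) is Attouch's theorem [2, Theorem 3.66]. The implication (c)$\Rightarrow$(a) follows from Theorem 4.4 and Proposition 2.1(c).

Assume (a). By Proposition 2.1(b), $s_{f_k}\xrightarrow{e}s_f$, so it suffices to prove the estimate of the defect. Let $R+r<\rho$. Take $x$ and $x_k$ as in (2), with $\ell:=\liminf_ks_{f_k}(x_k)^2<\infty$. Choose $\mathcal U$ with $\lim_{\mathcal U}s_{f_k}(x_k)^2=\ell$, and let $\Phi$ be given by Lemma 4.1. Put $V:=s_\Phi^2$ and $y:=[x_k]$. Then
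$$\pi y=x,\qquad\|y-x\|\le r,\qquad V(y)\le\ell .$$
By Lemma 4.1(a), $V$ satisfies (13) on the open ball of radius $\rho$ of $\mathcal H$.

By (a), $\operatorname{gph}\partial f\subset\operatorname{gph}\partial\Phi$. Hence $\partial f=\partial(\Phi_{|H})$, and we may normalize $\Phi$ so that $\Phi_{|H}=f$ (see [18]). The function $f$ is the supremum of the affine minorants given by its subgradients [7]. Therefore $f(x)\le\Phi(y)<\infty$.

Let $\gamma$ be the gradient curve of $f$ starting at $x$. It is also a gradient curve of $\Phi$, and $\|\dot\gamma\|^2=V(\gamma)=s_f(\gamma)^2$ a.e. Take $T>0$ so small that $\|\gamma\|<\rho$ on $[0,T]$, and put $I:=\int_0^T\|\dot\gamma\|^2<\infty$. By the equality case in (8), $\gamma$ minimizes $A_T$ among the curves in $\mathcal H$ with the same endpoints.

For $0<h<T/2$ let $\chi(t):=\min\big(1,t/h,(T-t)/h\big)$. Compare $\gamma$ with $\gamma+\varepsilon\chi\,(y-\gamma)$, bounding $V$ on this curve by (13). Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Since $y-x$ is orthogonal to $H$, we obtain
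$$3\int_0^T\chi\|\dot\gamma\|^2\le-2\int_0^T\dot\chi\,\langle\dot\gamma,\gamma-x\rangle+\int_0^T\chi\,\big(V(y)+\sigma_\rho(\|y-\gamma\|)\big). \tag{14}$$
In the first term on the right, the interval $[0,h]$ contributes $-\|\gamma(h)-x\|^2/h\le0$. The interval $[T-h,T]$ contributes at most $2I$. Indeed, $\|\dot\gamma\|$ is nonincreasing, so
$$\langle\dot\gamma(t),\gamma(t)-x\rangle\le\|\dot\gamma(t)\|\int_0^t\|\dot\gamma\|\le I .$$
Letting $h\downarrow0$ in (14) therefore gives
$$\frac1T\int_0^Ts_f(\gamma)^2=\frac IT\le V(y)+\frac1T\int_0^T\sigma_\rho(\|y-\gamma\|).$$
Let $T\downarrow0$. By the lower semicontinuity of $s_f$, we conclude that $s_f(x)^2\le\ell+\sigma_\rho(r)$. $\square$

For a quadratic modulus the criterion becomes ordinary Mosco convergence.

**Corollary 4.7.** *Let $f_k,f\in\Gamma_0(H)$, with $f$ bounded from below, and let $\lambda\ge0$. If*
$$s_{f_k}^2+\lambda\|\cdot\|^2\ \text{ Mosco converges to }\ s_f^2+\lambda\|\cdot\|^2, \tag{15}$$
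*then $\partial f_k\xrightarrow{PK}\partial f$. The converse holds when the functions $s_{f_k}^2+\lambda\|\cdot\|^2$ are convex.*

**Proof.** If $x_k\rightharpoonup x$, then $\|x_k\|^2-\|x_k-x\|^2\to\|x\|^2$. Passing to subsequences along which $\|x_k-x\|$ converges, we see that (15) holds exactly when $s_{f_k}\xrightarrow{e}s_f$ and $\Delta_R(r)\le\lambda r^2$ for all $R$ and $r$. The first assertion now follows from Theorem 4.4 and Proposition 2.1(c). The second follows from Theorem 4.6 with $\sigma_\rho(r)=\lambda r^2$. $\square$

**Remark 4.8.** In an infinite-dimensional Hilbert space, Theorems 3.5 and 4.6 locate the obstruction between two neighbouring smoothness classes. For sequences in $\mathcal N(H)$ with uniformly bounded and uniformly equicontinuous Hessians, a convergence of slopes satisfying (A1)–(A3), namely $M_1$, characterizes the convergence of the subdifferentials. For sequences with merely equi-Lipschitz gradients, no such convergence exists. In particular, $M_1$ convergence of the slopes is not necessary in general.

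The proofs of this section use the Hilbert norm through Proposition 2.4(b). We do not know for which other norms Theorem 4.4 remains true.
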